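# Bayesian Multi-Task Averaging with Arbitrary Monotone Regularizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-task averaging (MTA) estimates several means by adding a quadratic penalty on their differences to the squared error. Feldman, Frigyik, Gupta, Cazzanti and Sadowski proved that its estimates are convex combinations of the sample averages. These estimates are the posterior means of a Gaussian model, and we show that the Gaussian prior is not needed. If each pairwise penalty is any non-decreasing function of distance, then in every dimension the posterior mean is a convex combination of pooled estimates, each of which partitions the tasks and averages within the blocks. The penalties may be non-convex, discontinuous or infinite. Among continuous even pairwise penalties, the condition is also necessary. For absolutely continuous penalties we give the weights explicitly, as integrals in two additional dimensions. Two applications follow: a convex combination theorem for robust losses, and a planar Kneser–Poulsen inequality for networks.

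**Keywords:** multi-task averaging, posterior mean, convex combination, spanning forests, dimensional reduction

## 1. Introduction

When related means are estimated together, one would like to know that sharing data only mixes what the tasks have observed. Let task $t\in\{1,\dots,T\}$ have sample average $\bar y_t\in\mathbb R^d$ and weight $n_t$, usually its sample size. In increasing order of strength, one may ask that

(a) each estimate is a convex combination of the sample averages;

(b) in addition, the estimates are no more dispersed than the sample averages, as measured by any convex function;

(c) the whole list of estimates is a convex combination of *pooled estimates*, which partition the tasks and give each task the weighted average of its block.

The main theorem of Feldman et al. (2011) is property (a) for *multi-task averaging* (MTA), the minimizer of

$$\sum_{t=1}^T n_t\|\bar y_t-x_t\|^2+\sum_{r<s}a_{rs}\|x_r-x_s\|^2,\qquad a_{rs}\ge0. \tag{1}$$

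In their notation, $n_t=N_t\geq 1$ and $a_{rs}=\gamma(A_{rs}+A_{sr})$. Property (c) is now known for this objective (Pilavcı et al., 2021). Compare (1) with

$$H(x)=\sum_{t=1}^T n_t\|\bar y_t-x_t\|^2+\sum_{r<s}\psi_{rs}\big(\|x_r-x_s\|^2\big), \tag{2}$$

where the $\psi_{rs}$ are only assumed to be non-decreasing. We call the mean of the posterior density proportional to $e^{-H}$ the *Bayesian multi-task averaging* (BMTA) estimate. For $\psi_{rs}(u)=a_{rs}u$ the posterior is Gaussian, so BMTA is exactly MTA.

We prove that BMTA has property (c) for every choice of non-decreasing penalties. Conversely, no other continuous even pairwise penalty has even property (a) for all data.

The difficulty lies in the mean. A minimizer of a smooth objective (2) solves the equations of (1) with $a_{rs}=\psi'_{rs}(\|x_r-x_s\|^2)$, so the linear theory applies to it. Under the posterior these similarities are random and correlated with $x$, and that argument fails. We show that the posterior mean is nevertheless an exact average of ordinary MTA estimates, provided the similarities are computed from a suitable random configuration in $\mathbb R^{d+2}$.

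Section 2 sets out the general model, and Section 3 reviews related work. Section 4 gives the closed form of the estimate, and Section 5 contains the main theorem and its converse. We treat robust losses in Section 6 and the marginal likelihood in Section 7, and close with open questions. The main proofs are in the appendices.

## 2. Monotone Regularization

A *penalty* is a non-decreasing function $\psi:[0,\infty)\to[0,\infty]$. It is always applied to a squared Euclidean distance. Examples are the powers $u^{p/2}$ with $p>0$, the Huber penalty, the truncated quadratic $\min(u,c)$, and the hard constraint, which is $0$ for $u\le R^2$ and $\infty$ otherwise.

We call $\psi$ *regular* if $f=e^{-\psi}$ is absolutely continuous. In that case we put $\psi'=-f'/f$ wherever $f$ is positive and differentiable, and $\psi'=0$ elsewhere. Thus $\psi'\ge0$, and $\psi'f=-f'$ almost everywhere.

Given samples $y_{ti}\in\mathbb R^d$ for $i=1,\dots,N_t$, and penalties $\ell_{ti}$ and $\psi_{rs}$, the general objective is

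$$H(x)=\sum_{t=1}^T\sum_{i=1}^{N_t}\ell_{ti}\big(\|y_{ti}-x_t\|^2\big)+\sum_{r<s}\psi_{rs}\big(\|x_r-x_s\|^2\big). \tag{3}$$

An objective is *proper* if $0<\int(1+\|x\|)e^{-H(x)}dx<\infty$. Its normalizer and posterior mean are

$$Z=\int_{(\mathbb R^d)^T}e^{-H(x)}dx,\qquad y_t^\sharp=\frac1Z\int_{(\mathbb R^d)^T}x_t\,e^{-H(x)}dx. \tag{4}$$

For squared loss, (3) reduces to (2) up to a constant. If every $n_t>0$, then (2) is proper as soon as each $\psi_{rs}$ is finite near $0$. We also allow $n_t=0$, that is, tasks without samples, whenever (2) is proper. The value assigned to $\bar y_t$ is then irrelevant.

## 3. Related Work

Feldman et al. (2011) proved property (a) by a cofactor expansion, and Feldman et al. (2014) extended it to variance-weighted losses. The weights are root probabilities of a random spanning forest, by the matrix-forest theorem (Chaiken, 1982; Chebotarev and Shamis, 1997). Building on Avena and Gaudillière (2018), Pilavcı et al. (2021, Proposition 2) averaged over the roots to obtain property (c). This is the strongest earlier form of the theorem that we know, and we reuse their averaging step. These representations concern quadratic objectives. Blanchard et al. (2024) study the different question of choosing convex weights from data to reduce risk.

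For non-quadratic convex energies, Diening et al. (2013) proved a convex hull property of finite element minimizers. Posterior means have been studied for particular priors, such as total variation (Louchet and Moisan, 2013).

Three standard tools give partial information about posterior means.

- If $e^{-\psi(u)}$ is a mixture of exponentials $e^{-\lambda u}$ (Andrews and Mallows, 1974), then conditioning on $\lambda$ reduces (2) to (1). Such a $\psi$ is concave and analytic on $(0,\infty)$. This excludes the Huber penalty, the truncated quadratic, powers $p>2$ and hard constraints.
- For scalar means and convex energies, there is the covariance representation of Helffer and Sjöstrand (1994).
- For monotone penalties, there are the cluster reflections of Wolff (1989), developed by Cohen-Alloro and Peled (2020). They treat one half-space at a time, which suits property (a). We know of no way to obtain (c) from them.

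Our method comes from dimensional reduction, proposed by Parisi and Sourlas (1979) and made rigorous for branched polymers by Brydges and Imbrie (2003). For smooth penalties, the first identity in our Lemma is an instance of the Brydges–Imbrie forest-root formula. The idea of checking such a formula on exponentials appears in Imbrie (2003). What we add is the second identity, in which the position of a task is replaced by the data point at the root of its tree. This replacement is valid only after summing over forests.

A passage to two more dimensions is also central to the proof of the planar Kneser–Poulsen conjecture by Bezdek and Connelly (2002), which uses a formula of Csikós (1998). Section 7 borrows their path between configurations.

## 4. BMTA Formulation

We first write (2) and (3) in a common form, and then compute the posterior mean. Table 1 collects the notation.

**Table 1: Key Notation**

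| Symbol | Meaning |
|---|---|
| $\bar y$, $y^\sharp$ | $T\times d$ matrices with rows $\bar y_t$ and $y_t^\sharp$ |
| $D$ | $\operatorname{diag}(n_1,\dots,n_T)$ |
| $n(C)$ | $\sum_{t\in C}n_t$, for a set $C$ of tasks |
| $q_e(x)$ | squared length of edge $e$ |
| $\mathcal F$ | set of rooted forests |
| $F(t)$ | anchor in the tree of $F$ that contains task $t$ |

### 4.1 Network Objective

A *network* has $T$ task vertices and $m$ *anchors*. Task $t$ has variable position $x_t$, and anchor $i$ has fixed position $b_i\in\mathbb R^d$. Each edge $e\in E$ joins two distinct tasks, or a task and an anchor, and carries a penalty $\psi_e$. The objective is

$$H(x)=\sum_{e\in E}\psi_e(q_e(x)). \tag{5}$$

For (3), take one anchor for each sample. For (2), attach to each task with $n_t>0$ one anchor at $\bar y_t$, with penalty $n_tu$. Padding the anchors with two zero coordinates defines $q_e(z)$ and $H(z)$ for $z\in(\mathbb R^{d+2})^T$ as well.

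A *rooted forest* is a set $F\subseteq E$ that forms a forest on all the vertices, with exactly one anchor in each tree. An isolated anchor counts as a tree.

### 4.2 Closed-form Solution for a Network

**Lemma:** Let (5) be proper and have regular penalties. For $F\in\mathcal F$ put

$$w_F=\pi^{-T}\int_{(\mathbb R^{d+2})^T}e^{-H(z)}\prod_{e\in F}\psi_e'(q_e(z))\,dz\ \ge 0.$$

Then, for every task $t$,

$$Z=\sum_{F\in\mathcal F}w_F,\qquad Z\,y_t^\sharp=\sum_{F\in\mathcal F}w_F\,b_{F(t)}. \tag{6}$$

**Proof:** Appendix A.

### 4.3 Closed-form Solution for Squared Loss

Let (2) be proper with regular penalties. Put $a_{rs}(z)=\psi_{rs}'(\|z_r-z_s\|^2)$, and let $L(z)$ be the graph Laplacian with these weights. Applying the forest identities (11) of Appendix A inside the integrals in (6) gives

$$y^\sharp=\mathrm E\Big[(D+L(\zeta))^{-1}D\Big]\,\bar y, \tag{7}$$

where $\zeta\in(\mathbb R^{d+2})^T$ has the probability density

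$$\frac{\det(D+L(z))\,e^{-H(z)}}{\pi^TZ}.$$

Here $(D+L(z))^{-1}D\bar y$ is the minimizer of (1) with similarities $a_{rs}(z)\ge0$. Hence BMTA is an average of ordinary MTA estimates, whether or not the prior is a mixture of Gaussians.

## 5. Analysis of BMTA

We begin with two tasks, then give the general theorem, its consequences and its converse.

### 5.1 Analysis for $T=2$

Let $n_1,n_2>0$ and $\nu=n_1n_2/(n_1+n_2)$, and let $\psi=\psi_{12}$ be regular. There are three rooted forests. One attaches each task to its own anchor, and the other two use the edge between the tasks. The Lemma gives

$$y_t^\sharp=(1-p)\,\bar y_t+p\,\frac{n_1\bar y_1+n_2\bar y_2}{n_1+n_2},\qquad \frac{p}{1-p}=\frac{\mathrm E\,\psi'(\|\delta\|^2)}{\nu},$$

where $\delta\in\mathbb R^{d+2}$ has density proportional to $\exp\big(-\nu\|\delta-(\bar y_1-\bar y_2)\|^2-\psi(\|\delta\|^2)\big)$.

For $\psi(u)=au$ and $n_1=n_2=N$, the weight on the other task is $a/(N+2a)$. This recovers equation (10) of Feldman et al. (2011).

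### 5.2 BMTA Estimates Are Convex Combinations of Pooled Estimates

The *task graph* joins $r$ and $s$ when $\psi_{rs}$ is not constant. A partition $\sigma$ of the tasks is *admissible* if each block $C$ is connected in this graph and has $n(C)>0$. Its pooling matrix $P_\sigma$ is defined by

$$(P_\sigma\bar y)_t=\frac1{n(C)}\sum_{s\in C}n_s\bar y_s\qquad\text{for }t\in C\in\sigma.$$

**Theorem 1:** Let $d,T\ge1$, and let (2) be proper, with arbitrary penalties $\psi_{rs}$. There is a probability distribution $p$ on the admissible partitions, depending on the data, such that

$$y^\sharp=\sum_\sigma p(\sigma)\,P_\sigma\bar y. \tag{8}$$

In particular, every $y_t^\sharp$ is a convex combination of the sample averages. If the penalties are regular, one may take

$$p(\sigma)=\frac1{\pi^TZ}\int_{(\mathbb R^{d+2})^T}e^{-H(z)}\prod_{C\in\sigma}\big(n(C)\,\tau_C(z)\big)\,dz. \tag{9}$$

Here $\tau_C(z)$ is the sum of $\prod_{\{r,s\}\in U}a_{rs}(z)$ over the spanning trees $U$ of $C$, and equals $1$ for a single task.

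**Proof:** Appendix B.

### 5.3 Consequences

In this subsection all $n_t$ are positive.

**Weights:** The matrix $W=\sum_\sigma p(\sigma)P_\sigma$ is the same for all $d$ coordinates. It is row-stochastic, satisfies $n_rW_{rs}=n_sW_{sr}$, and has eigenvalues in $[0,1]$. Indeed, each $P_\sigma$ is a row-stochastic orthogonal projection for the inner product given by $D$.

**Dispersion:** Jensen's inequality applied to (8) gives property (b). For every convex $\varphi:\mathbb R^d\to\mathbb R$,

$$\sum_tn_t\,\varphi(y_t^\sharp)\le\sum_tn_t\,\varphi(\bar y_t).$$

**Unknown Similarities:** If the penalties have a hyperprior, the posterior mean is an average of conditional posterior means. It is therefore still a convex combination of pooled estimates.

**Minimizers:** Suppose the penalties are finite and continuous, and let $x^*$ minimize (2). For $k,\varepsilon>0$, the objective

$$k\Big(H(x)+\varepsilon\sum_tn_t\|x_t-x_t^*\|^2\Big)$$

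has the form (2) up to a constant. It has the same pooling matrices, and averages $(\bar y+\varepsilon x^*)/(1+\varepsilon)$. It is continuous and grows at least quadratically away from its unique minimizer $x^*$, so its posterior mean tends to $x^*$ as $k\to\infty$. The set of distributions $p$ is compact. Letting $k\to\infty$ and then $\varepsilon\to0$ shows that $x^*$ also has the form (8).

**Sharpness:** Given an admissible $\sigma$, use the penalty $ku$ on task graph edges within blocks and $u/k$ on the remaining edges. The MTA estimate tends to $P_\sigma\bar y$ as $k\to\infty$. Thus no smaller closed convex set contains all the estimates for a given task graph and data.

### 5.4 Monotonicity Is Necessary

Now replace the regularizer in (2) by $\sum_{r<s}\rho_{rs}(x_r-x_s)$. Assume that each $\rho_{rs}:\mathbb R^d\to\mathbb R$ is continuous and even, with $\rho_{rs}(v)\ge-c(1+\|v\|^2)$ for some $c$. This allows negative similarities and anisotropic penalties. The posterior is proper for all large sample sizes.

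**Theorem 2:** Fix $T\ge2$, $d\ge1$ and such functions $\rho_{rs}$. The following are equivalent.

(i) For all sufficiently large integers $n_1,\dots,n_T$ and all $\bar y$, every $y_t^\sharp$ lies in the convex hull of the sample averages.

(ii) For all $n_1,\dots,n_T>0$ and all $\bar y$, the posterior is proper and $y^\sharp$ is a convex combination of pooled estimates.

(iii) Every $\rho_{rs}(v)$ is a non-decreasing function of $\|v\|$.

**Proof:** Appendix C.

## 6. Multi-Task Estimation with Robust Losses

Feldman et al. (2011) asked about losses other than squared error, including multi-task medians. For such losses even a single task need not return its sample average, so the natural statement concerns the samples themselves.

**Theorem 3:** Let (5) be proper, with arbitrary penalties. There is a probability distribution $(p_F)$ on $\mathcal F$ such that

$$y_t^\sharp=\sum_{F\in\mathcal F}p_F\,b_{F(t)}\qquad\text{for all }t. \tag{10}$$

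In particular, the posterior means for (3) are convex combinations of the samples.

**Proof:** Appendix B.

Each forest describes a simple rule: split the tasks into groups, and let each group report one of its own samples. The Bayes estimate is an average of these rules. The loss $\ell_{ti}(u)=\sqrt u$ gives a Bayesian multi-task median.

With hard constraints on all edges, $y^\sharp$ is the centroid of the convex body

$$K(b)=\{x:\ q_e(x)\le R_e^2\ \text{ for all }e\in E\}.$$

Thus (10) describes this centroid whenever $K(b)$ is bounded and has positive volume.

## 7. Monotonicity of the Marginal Likelihood

Write $Z(b)\in[0,\infty]$ for the normalizer as a function of the anchors. For (2) it is proportional to the marginal likelihood of the sample averages. One expects a prior that favors similar tasks to prefer data that lie closer together. Our method proves this for scalar and planar data.

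**Theorem 4:** Consider a network with arbitrary penalties in which every task is connected to an anchor. Let $b$ and $b'$ be anchor configurations in $\mathbb R^d$ with

$$\|b_i'-b_j'\|\le\|b_i-b_j\|\qquad\text{for all }i,j.$$

If $d\le2$, or if $m\le d+3$, then $Z(b')\ge Z(b)$.

**Proof:** Appendix D.

For hard constraints, the theorem says that $\operatorname{vol}K(b')\ge\operatorname{vol}K(b)$. When $T=1$, the body $K(b)$ is an intersection of balls, and this is the intersection theorem of Bezdek and Connelly (2002). Theorem 4 extends it to any number of mutually constrained points. For $T=1$ more anchors are now allowed: Wu and Peng (2026) treat $d+4$ balls, and Arman et al. (2026) treat $d+5$.

For a statistical example, let $X_t\sim\mathcal N(\mu_t,s_t^2I)$ be independent in $\mathbb R$ or $\mathbb R^2$. Consider the test that accepts equality of the means when $\|X_r-X_s\|\le R_{rs}$ for all pairs. Its acceptance probability is a constant times $Z(\mu)$, with quadratic losses and hard constraints between tasks. Its power therefore cannot decrease under a change of the means that decreases no pairwise distance.

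## 8. Conclusions and Open Questions

The convex combination theorem for MTA depends on the monotonicity of the regularizer, and not on its being quadratic. It holds for posterior means, in the stronger pooled form, under every monotone pairwise regularizer and in every dimension. Theorem 2 shows that the hypothesis is exact among continuous even pairwise regularizers.

Several questions remain. We have not characterized the non-pairwise priors with property (c). Theorem 2 quantifies over sample sizes, so it leaves open how much non-monotonicity is tolerable at one fixed sample size. It would be useful to know when the density in (7) can be sampled efficiently. Finally, Theorem 4 for all $d$ and $m$ would imply the Kneser–Poulsen conjecture for intersections, and our argument does not reach that case.

## Appendix A: Proof of Lemma

We verify (6) for linear penalties, and then transfer it to regular penalties using the uniqueness of Laplace transforms.

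### A.1 Linear Penalties

Let $\psi_e(u)=\lambda_eu$ with $\lambda_e\ge0$, and write $\lambda^S=\prod_{e\in S}\lambda_e$. The anchors may lie in any $\mathbb R^k$. Let $B$ be the signed edge–vertex incidence matrix restricted to the task columns. Put $\Lambda=\operatorname{diag}(\lambda_e)$ and $M=B^\top\Lambda B$. If $M$ is invertible, then

$$H(x)=\sum_{r,s}M_{rs}\langle x_r-h_r,\,x_s-h_s\rangle+Q,$$

where $h$ is the minimizer and $Q$ is the minimum.

For anchors $i<j$, let $\mathcal F_{ij}$ be the set of spanning forests in which one tree contains exactly the two anchors $i,j$, and every other tree contains exactly one anchor. We need the classical identities

$$\det M=\sum_{F\in\mathcal F}\lambda^F,\qquad(\det M)\,h_t=\sum_{F\in\mathcal F}\lambda^Fb_{F(t)}, \tag{11}$$

$$(\det M)\,Q=\sum_{i<j}\|b_i-b_j\|^2\sum_{G\in\mathcal F_{ij}}\lambda^G. \tag{12}$$

The first holds for all $\lambda\ge0$, and the others hold when $\det M>0$. We include the short proof.

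The coordinates separate, so take $k=1$. Then $H(x)=\|\Lambda^{1/2}(Bx-c)\|^2$, where $c$ holds the signed anchor positions. The matrix $B$ is the reduced incidence matrix of the graph with all anchors merged. So for $|F|=T$, the row submatrix $B_F$ has determinant $\pm1$ if $F\in\mathcal F$, and $0$ otherwise. The Cauchy–Binet formula gives the first identity.

For $F\in\mathcal F$, the solution $x^F$ of $B_Fx=c_F$ gives every edge of $F$ length zero. Hence $x_t^F=b_{F(t)}$. Let $B^{(t)}$ be $B$ with column $t$ replaced by $c$. Cramer's rule for $Mh=B^\top\Lambda c$, followed by Cauchy–Binet, gives

$$(\det M)\,h_t=\det(B^\top\Lambda B^{(t)})=\sum_{F\in\mathcal F}\lambda^F\det B_F\,\det B_F^{(t)}=\sum_{F\in\mathcal F}\lambda^Fx_t^F.$$

Finally, the Schur complement formula and Cauchy–Binet give

$$(\det M)\,Q=\det\big([B\ c]^\top\Lambda[B\ c]\big)=\sum_{|G|=T+1}\lambda^G\big(\det[B\ c]_G\big)^2.$$

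Expanding along the last column shows that a minor vanishes unless $G=F\cup\{e\}$ for some $F\in\mathcal F$. In that case, subtract $Bx^F$ from the last column. The minor becomes $\pm(b_i-b_j)$, where $i$ and $j$ are the anchors of the trees containing the two ends of $e$. It vanishes if $i=j$, and otherwise $G\in\mathcal F_{ij}$. Every member of $\mathcal F_{ij}$ arises in this way, which proves (12).

Now suppose every task is connected to an anchor and all $\lambda_e>0$. Then $M$ is positive definite, and

$$\int_{(\mathbb R^k)^T}e^{-H}=\pi^{kT/2}(\det M)^{-k/2}e^{-Q}. \tag{13}$$

Padding the anchors with zeros does not change $Q$. Comparing $k=d$ with $k=d+2$ gives $w_F=Z\lambda^F/\det M$. Since $y^\sharp=h$, the identities (11) prove (6) in this case.

### A.2 A Transfer Principle

Let $g_e\ge0$ be integrable Borel functions on $[0,\infty)$, and put $f_e(u)=\int_u^\infty g_e$. An *edge integral* is a functional

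$$I(g)=\int\prod_{e\in S}g_e(u_e(\omega))\prod_{e\in E\setminus S}f_e(u_e(\omega))\,d\mu(\omega).$$

Here the set $S\subseteq E$, the positive $\sigma$-finite measure $\mu$ and the measurable functions $u_e\ge0$ do not depend on $g$.

**Claim:** Suppose two finite sums of edge integrals are finite and equal whenever $g_e(u)=\lambda_ee^{-\lambda_eu}$ with all $\lambda_e>0$. Then they are equal, as elements of $[0,\infty]$, for every $g$.

**Proof:** For $e\notin S$, write $f_e(u_e)=\int_0^\infty g_e(u_e+v_e)\,dv_e$. Tonelli's theorem gives

$$I(g)=\int_{[0,\infty)^E}\prod_{e\in E}g_e(R_e)\,d\kappa(R).$$

The measure $\kappa$ is the image of $d\mu\,dv$ under the map with $R_e=u_e$ for $e\in S$ and $R_e=u_e+v_e$ for $e\notin S$. It does not depend on $g$.

The two sums are therefore represented in this way by positive measures $\kappa_1$ and $\kappa_2$. By hypothesis, their Laplace transforms are finite and equal on $(0,\infty)^E$. In particular, the finite measures $e^{-\sum_eR_e}d\kappa_1$ and $e^{-\sum_eR_e}d\kappa_2$ have the same mixed moments in the variables $e^{-R_e}\in(0,1]$. By the Stone–Weierstrass theorem they coincide, so $\kappa_1=\kappa_2$. ∎

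### A.3 Regular Penalties

Put $f_e=e^{-\psi_e}$ and $g_e=\psi_e'f_e$. Then

$$Z=\int_{(\mathbb R^d)^T}\prod_{e\in E}f_e(q_e),\qquad w_F=\pi^{-T}\int_{(\mathbb R^{d+2})^T}\prod_{e\in F}g_e(q_e)\prod_{e\notin F}f_e(q_e). \tag{14}$$

First suppose that every task is connected to an anchor and every $f_e$ vanishes at infinity. Then $f_e(u)=\int_u^\infty g_e$, and the quantities in (14) are edge integrals. Section A.1 and the Claim give $Z=\sum_Fw_F$.

For the mean, fix a task $t$ and a coordinate. Let $\xi(x)$ and $\beta_F$ be that coordinate of $x_t$ and of $b_{F(t)}$. Using positive and negative parts, write the desired identity as

$$\int\xi^+e^{-H}+\sum_F\beta_F^-w_F=\int\xi^-e^{-H}+\sum_F\beta_F^+w_F.$$

Both sides are sums of edge integrals, so Section A.1 and the Claim prove equality. All terms are finite, by properness and the first identity. Rearranging gives the second identity in (6).

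In general, write $f_e=c_e+\tilde f_e$, where $c_e=\lim_{u\to\infty}f_e(u)$ and $\tilde f_e(u)=\int_u^\infty g_e$. Expand the products in (14). Both sides of each identity in (6) become sums over $E'\subseteq E$, with coefficients $\prod_{e\notin E'}c_e$, of the corresponding expressions for the subnetwork $E'$ with factors $\tilde f_e$.

Consider an $E'$ with positive coefficient. By properness, $(1+\|x\|)\prod_{e\in E'}\tilde f_e(q_e)$ is integrable. There are two cases.

- If $E'$ connects every task to an anchor, the preceding argument applies. It used only this integrability.
- Otherwise $E'$ contains no rooted forest, so it contributes nothing to the right sides. Its integrand on the left is invariant under translation of an anchor-free component. Being integrable, it vanishes almost everywhere, so it contributes nothing to the left sides either.

Summing over $E'$ proves the Lemma. ∎

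## Appendix B: Proofs of Theorems 1 and 3

Suppose first that the penalties are regular. Theorem 3 is then the Lemma, with $p_F=w_F/Z$.

For Theorem 1, a rooted forest of the network for (2) is specified by a partition $\sigma$, a spanning tree $U_C$ of each block $C$, and one task $t_C\in C$ with $n_{t_C}>0$ whose anchor edge is used. Its weight is

$$w_F=\pi^{-T}\int e^{-H(z)}\prod_{C\in\sigma}\Big(n_{t_C}\prod_{\{r,s\}\in U_C}a_{rs}(z)\Big)dz.$$

Summing $w_F/Z$ over the trees and the tasks $t_C$ gives (9). This sum vanishes unless $\sigma$ is admissible.

The choice of $t_C$ enters $w_F$ only through the factor $n_{t_C}$. So, given $\sigma$, we have $t_C=s$ with probability $n_s/n(C)$ for each $s\in C$. The conditional mean of $b_{F(t)}$ is therefore $(P_\sigma\bar y)_t$, and (6) becomes (8).

For an arbitrary penalty, let $f=e^{-\psi}$ and define

$$f^{(k)}(u)=k\int_u^{u+1/k}f(v)\,dv. \tag{15}$$

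This function is Lipschitz and non-increasing, with $0\le f^{(k)}\le f$. So it defines a regular penalty, which is constant if $\psi$ is. As $k\to\infty$, it increases to the right limit $f(u+)$, which equals $f(u)$ outside a countable set. Each $q_e$ is a non-constant polynomial in $x$, so its level sets have measure zero. Hence $f_e^{(k)}(q_e(x))\uparrow f_e(q_e(x))$ for almost every $x$.

Apply (15) to all edges for Theorem 3, and only to the edges between tasks for Theorem 1. By dominated convergence, the new objectives are proper for large $k$, and their posterior means tend to $y^\sharp$. These means lie in the polytope described by (10) or (8), respectively. That polytope is closed and does not depend on $k$, so it contains $y^\sharp$. ∎

## Appendix C: Proof of Theorem 2

After subtracting the constants $\rho_{rs}(0)$, Theorem 1 shows that (iii) implies (ii). Clearly (ii) implies (i).

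Assume (i), and fix $r\ne s$. With the convention $\rho_{tr}=\rho_{rt}$, put

$$f=e^{-\rho_{rs}},\qquad G=\prod_{t\ne r,s}e^{-\rho_{rt}}.$$

These functions on $\mathbb R^d$ are positive, continuous and even, and are bounded by $Ce^{C\|x\|^2}$ for some $C$.

Take $\bar y_s=v$, and $\bar y_t=0$ for all $t\ne s$. Let $n_r=n$ be large, and let $n_t=K$ for $t\neq r$. Substitute $x_t=\bar y_t+\xi_t/\sqrt K$ for $t\ne r$, and let $K\to\infty$. The growth bound on the $\rho$'s permits dominated convergence for all $n$ above a threshold independent of $v$. The factors not involving $x_r$ cancel in the limit, so $y_r^\sharp$ tends to a positive multiple of

$$V_n(v)=c_n\int_{\mathbb R^d}x\,e^{-n\|x\|^2}G(x)f(v-x)\,dx,\qquad c_n=\frac{2n\,(n/\pi)^{d/2}}{G(0)}.$$

By (i), the limit lies on the segment from $0$ to $v$. Therefore, for all coordinates $i,j$,

$$v_iV_{n,j}(v)-v_jV_{n,i}(v)=0,\qquad \langle v,V_n(v)\rangle\ge0. \tag{16}$$

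We next show that $V_n\to-\nabla f$ in the sense of distributions. For $\eta\in C_c^\infty(\mathbb R^d)$, put $\phi(x)=\int\eta(w+x)f(w)\,dw$. This function is smooth, and $|\phi(x)-\phi(0)|\le C'\|x\|e^{C'\|x\|^2}$ for some $C'$. Since $G$ is even,

$$\int\eta V_n=c_n\int x\,e^{-n\|x\|^2}G(x)\big(\phi(x)-\phi(0)\big)\,dx.$$

Substitute $x=\xi/\sqrt n$. By dominated convergence, the right side tends to

$$2\pi^{-d/2}\int\xi\,\langle\xi,\nabla\phi(0)\rangle\,e^{-\|\xi\|^2}d\xi=\nabla\phi(0)=\int f\,\nabla\eta,$$

as required.

Passing to the limit in (16) gives, as distributions,

$$(v_i\partial_j-v_j\partial_i)f=0,\qquad \langle v,\nabla f\rangle\le0.$$

The first relation makes the continuous function $f$ invariant under rotations. So $f$ depends only on $\|v\|$; for $d=1$ this follows from evenness. The second relation shows that $\tau\mapsto\int\eta(v)f(e^\tau v)\,dv$ is non-increasing for every test function $\eta\ge0$. By continuity, $f$ is non-increasing along rays. Thus $\rho_{rs}$ is a non-decreasing function of $\|v\|$. ∎

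## Appendix D: Proof of Theorem 4

For $\tau\in[0,1]$, consider the points

$$b_i(\tau)=\big(\sqrt{1-\tau}\,b_i,\ \sqrt\tau\,b_i'\big)\in\mathbb R^{2d}.$$

Their squared distances are $\|b_i-b_j\|^2-\tau\Delta_{ij}$, where

$$\Delta_{ij}=\|b_i-b_j\|^2-\|b_i'-b_j'\|^2\ge0.$$

If $d\le2$, these points lie in $\mathbb R^{d+2}$. If $m\le d+3$, replace them by a congruent configuration in $\mathbb R^{m-1}\subseteq\mathbb R^{d+2}$: put the last point at $0$, and take the others to be the rows of the positive semidefinite square root of the Gram matrix of the vectors $b_i(\tau)-b_m(\tau)$. In either case we have a continuous path in $\mathbb R^{d+2}$ with the stated distances. Let $q_e^\tau(z)$ denote squared edge lengths with the anchors on this path.

Take $f_e(u)=e^{-\lambda_eu}$ and $g_e=\lambda_ef_e$, with all $\lambda_e>0$. By (12), the minimum $Q(\tau)$ depends only on the distances between anchors, and

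$$-Q'(\tau)=\frac1{\det M}\sum_{i<j}\Delta_{ij}\sum_{G\in\mathcal F_{ij}}\lambda^G.$$

By (13) with $k=d$,

$$Z(b')-Z(b)=\pi^{dT/2}(\det M)^{-d/2}\int_0^1\big(-Q'(\tau)\big)e^{-Q(\tau)}d\tau.$$

By (13) with $k=d+2$, this is the identity

$$Z(b')=Z(b)+\pi^{-T}\sum_{i<j}\Delta_{ij}\sum_{G\in\mathcal F_{ij}}\int_0^1\!\!\int_{(\mathbb R^{d+2})^T}\prod_{e\in G}g_e(q_e^\tau)\prod_{e\notin G}f_e(q_e^\tau)\,dz\,d\tau. \tag{17}$$

Both sides are finite sums of edge integrals. The Claim in Section A.2 extends (17) to all regular penalties for which $f_e$ vanishes at infinity. The last term is non-negative, so $Z(b')\ge Z(b)$ for these penalties.

For arbitrary penalties, apply this inequality to the factors $e^{-u/k}f_e^{(k)}(u)$, with $f_e^{(k)}$ as in (15). They are Lipschitz and non-increasing, and vanish at infinity. As $k\to\infty$, they increase to $f_e$ outside a countable set. Monotone convergence on both sides completes the proof. ∎
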